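# Limits of the Stronger Convergence of a Smoothing Newton-Type Algorithm for Quadratically Constrained Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Sun and Zhao proved that their smoothing Newton-type algorithm converges with an order greater than one if an accumulation point satisfies strict complementarity, a second-order condition and a constant range condition. We study what remains without these conditions, for problems with a Slater point and a nonempty bounded KKT set. If the whole sequence converges to a strictly complementary solution, the residual converges Q-superlinearly. Three examples delimit this result. Each works for every choice of the other parameters once the initial smoothing parameter is small enough. In the first two, only the constant range condition fails. From suitable starting points, the multipliers cycle and the rate is linear in one, and the iterates converge with order exactly one in the other. In the third, which has $n\ge 6$ variables and no strictly complementary solution, convergence is sublinear from an open set of starting points, and reaching distance $\epsilon$ takes $\Omega(\epsilon^{2-2^{n-3}})$ iterations.

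**Keywords:** smoothing Newton method, superlinear convergence, constant range condition, lower bound

**Mathematics Subject Classification:** 90C33, 90C25, 65K10

## 1. Introduction

Consider the convex quadratically constrained quadratic program (QCQP)

$$
\min\ f_0(x)\quad\text{s.t.}\quad f(x)\le 0, \tag{1.1}
$$

where $f=(f_1,\dots,f_m)^T$ and each $f_i:\mathbb R^n\to\mathbb R$ is quadratic with positive semidefinite Hessian $P^i$.

The classical local theory of smoothing Newton methods requires a nonsingular generalized Jacobian [12], and hence an isolated solution. For the monotone linear complementarity problem, Huang, Qi and Sun [6] showed that strict complementarity at an accumulation point can take the place of nonsingularity. Huang, Sun and Zhao [7] extended this to (1.1) at the price of two more hypotheses: a second-order condition and a constant range condition. The latter excludes, for instance, the two tangent discs in their Example 6.6. One might expect it to be removable, since Ralph and Wright first assumed a constant rank condition for their interior point method [13] and later dispensed with it [14].

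Much is known about other Newton-type methods for dependent constraints. Stabilized SQP converges superlinearly without constant rank [16]. Undamped SQP has a superlinear primal rate if its iterates converge to a point satisfying second-order sufficiency [3]. Its multipliers may, however, fail to converge or be attracted to critical multipliers [8, 9]. These results do not decide the question for the algorithm of [7], which has a line search and its own, much weaker, stabilization.

As for global rates, interior point methods solve (1.1) in a number of iterations logarithmic in the inverse accuracy [11], although degeneracy can limit them to a linear rate [10]. For smoothing methods there are linear rates under regularity assumptions [1] and a bound polynomial in the inverse accuracy for monotone linear complementarity problems [5]. Recently, a logarithmic bound was obtained for a path-following smoothing method on symmetric cone programs [2]. No rate is given in [7] outside its local hypotheses.

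In this paper we prove the following about the algorithm of [7], assuming a Slater point and a nonempty bounded KKT set. Here $\theta_k$ is the residual at iteration $k$.

1. If the iterates converge to a strictly complementary solution, then unit steps are eventually taken and $\theta_{k+1}=o(\theta_k)$. Neither of the two extra hypotheses is needed (Theorem 3.1).
2. An accumulation point cannot replace the limit in this statement, so the constant range condition cannot be deleted from [7, Theorem 5.3]. With four variables and three constraints, the multipliers can approach a cycle of three strictly complementary solutions while $\theta_{k+1}/\theta_k$ tends to any prescribed $q\in(0,1-\sigma)$, where $\sigma$ is the Armijo constant. Every multiplier of this problem satisfies second-order sufficiency (Theorem 4.1).
3. The rate in statement 1 cannot be raised to any order above one. There is a convergent run with $\theta_k=2^{-k^2+O(k)}$ (Theorem 4.2).
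4. Without the local hypotheses even a linear rate is lost. For each $n\ge6$ there is a fixed problem with a unique KKT point and linearly independent constraint gradients on which, from an open set of starting points, reaching distance $\epsilon$ takes between $c\,\epsilon^{2-2^{n-3}}$ and $C\epsilon^{-2^{n-1}}$ iterations (Theorem 5.1).

In statements 2–4 the initial smoothing parameter is sufficiently small and the other parameters are arbitrary. Statements 2 and 3 concern particular starting points.

Section 2 recalls the algorithm. Section 3 proves statement 1, Section 4 proves statements 2 and 3, and Section 5 proves statement 4. The Appendix contains the proofs of four technical lemmas.

## 2. Preliminaries

Write $w=(x,\lambda)$ and $z=(\mu,w)$. The KKT points of (1.1) correspond to the zeros of the normal map

$$
H_0(w)=\big(\nabla f_0(x)+f'(x)^T\lambda_+,\ -f(x)+\lambda-\lambda_+\big).
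$$

We always assume the hypotheses of the global theory in [7].

**Assumption 2.1.** Problem (1.1) has a Slater point, and $H_0^{-1}(0)$ is nonempty and bounded.

Let $\phi(\mu,b)=\frac12(b+\sqrt{b^2+4\mu^2})$, a convex Lipschitz function. Put $p_i=\phi(\mu,\lambda_i)$ and $s_i=\phi(\mu,-\lambda_i)$, so that

$$
p_i-s_i=\lambda_i,\qquad p_is_i=\mu^2. \tag{2.1}
$$

Let $g_1,g_2,g_3$ be $C^2$ functions, positive for $\mu\neq0$, with $g_i(\mu)=O(\mu^2)$ and $g_i'(\mu)=O(\mu)$. With $\pi_i=p_i\phi(\mu,-f_i(x))$, define

$$
\bar G(z)=\begin{pmatrix}\nabla f_0(x)+f'(x)^Tp\\ -f(x)-s\end{pmatrix},\qquad
\Gamma(z)=\begin{pmatrix}g_1(\mu)x\\ g_2(\mu)\lambda+g_3(\mu)\pi\end{pmatrix}.
$$

Set $G=\bar G+\Gamma$, $H=(\mu,G)$ and $\theta=\|H\|$. On bounded sets,

$$
\Gamma=O(\mu^2),\qquad \partial_w\Gamma=O(\mu^2),\qquad \partial_\mu\Gamma=O(\mu). \tag{2.2}
$$

**Algorithm 2.1** (Algorithm 3.1 of [7]).

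*Step 0.* Take $t_1\in(0,1]$, $t_2,\delta,\sigma,\gamma,\tau\in(0,1)$ and $\kappa,\bar\mu>0$ with $\bar\sigma:=\sigma(1-\gamma\bar\mu-\tau\sqrt{n+m})>0$. Take any $w^0$ and put $\mu_0=\bar\mu$.

*Step 1.* At $z=z^k$ let $\beta=\gamma\min\{1,\theta^{1+t_1}\}$, $\Delta\mu=\bar\mu\beta-\mu$ and

$$
u=\Gamma+\Delta\mu\,\partial_\mu G+\tfrac12\mu\,\partial_\mu\bar G .
$$

If $\min_i|\lambda_i|\le\kappa\mu^{t_2}$, put $v=0$. Otherwise put $v=u$ when $\|u\|<\tau\mu\sqrt{n+m}$, and $v=\tau\mu\mathbf 1$ when not. Solve $G+G'\Delta z=v$ for $\Delta w$.

*Step 2.* Set $z^{k+1}=z+\chi_k\Delta z$, where $\chi_k$ is the largest $\chi\in\{1,\delta,\delta^2,\dots\}$ with

$$
\theta(z+\chi\Delta z)\le(1-\bar\sigma\chi)\theta(z). \tag{2.3}
$$

Return to Step 1.

Write $\theta_k=\theta(z^k)$. By [7, Proposition 2.1, Lemmas 3.1 and 3.2], $\partial_wG$ is nonsingular for $\mu>0$, the sequence is well defined, $0<\bar\mu\beta(z^k)\le\mu_k$, and $\theta_k\to0$. In particular, $\mu_k$ is nonincreasing.

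Theorem 5.3 of [7] concludes that $z^k\to z^*$ and $\theta_{k+1}=O(\theta_k^{1+t_1})$ if an accumulation point $z^*=(0,x^*,\lambda^*)$ satisfies the following conditions, where $\mathcal B=\{i:\lambda_i^*>0\}$.

- **(SC)** $\lambda_i^*\ne0$ for all $i$.
- **(SO)** $P^0+\sum_{i\in\mathcal B}\lambda_iP^i$ is positive definite on $\operatorname{Ker}f_{\mathcal B}'(x^*)$ whenever $H_0(x^*,\lambda)=0$.
- **(CR)** The three KKT-type matrices in [7, (5.1)] have a common range that does not depend on $z$ near $z^*$.

The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

**Lemma 2.1.** *Let $w$ range over a compact set on which no $\lambda_i$ vanishes. Then $G-H_0$ obeys the bounds (2.2). There is $\hat\mu>0$, independent of $\bar\mu$, such that $\bar\mu\beta\le\mu\le\hat\mu$ implies $v=u=O(\mu^2)$. In that case $\Delta w$ solves*

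$$
M\Delta x+f'(x)^TL(p+\Delta\lambda)=-\nabla f_0(x), \tag{2.4}
$$

$$
-Rf'(x)\Delta x+N\Delta\lambda=f(x)+(I-L)s. \tag{2.5}
$$

*Here $M=P^0+\sum_ip_iP^i+g_1I$ and $L=\operatorname{diag}(p_i/(p_i+s_i))$. The matrices $R,N$ are diagonal, with $R=I+O(\mu^2)$ and $0\le N-(I-L)=O(\mu^2)$.*

*Proof.* We have $p_i-(\lambda_i)_+=\mu^2/\max\{p_i,s_i\}$, with a smooth denominator bounded away from zero. This gives the first claim. As $|\Delta\mu|\le\mu$, we get $u=O(\mu^2)$, and so $v=u$ for small $\mu$. The linear system then reduces to $\partial_wG\,\Delta w=-\bar G+\frac12\mu\,\partial_\mu\bar G$. Now use $\partial_\lambda p=L$ and $\frac12\mu\,\partial_\mu p_i=p_is_i/(p_i+s_i)$. □

## 3. Superlinear convergence under strict complementarity alone

In this section $z^k\to z^*$, (SC) holds, and $k$ is large. Let $\mathcal N=\{i:\lambda_i^*<0\}$ and

$$
A=f_{\mathcal B}'(x^*),\qquad M^*=P^0+\sum_{i\in\mathcal B}\lambda_i^*P^i,\qquad V=\operatorname{Ker}M^*\cap\operatorname{Ker}A .
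$$

The matrices $P^0$ and $P^i$, $i\in\mathcal B$, vanish on $V$, and $\nabla f_0(x^*)=-A^T\lambda^*_{\mathcal B}$. Hence $f_0$ and $f_{\mathcal B}$ are invariant under translation by $V$. This invariance replaces (SO).

### 3.1. Two estimates

Let $\xi^k$ be the projection of $x^k-x^*$ onto $V^\perp$, and put $E_k=(\lambda^k-\lambda^*)_{\mathcal B}^Tf_{\mathcal B}(x^k)$. The first bound below is the usual KKT error bound (compare [4]), taken modulo $V$.

**Lemma 3.1.** *$\|\xi^k\|=O(\theta_k)$ and $E_k=O(\theta_k^2)$.*

*Proof.* Since $H_0(w^k)=O(\theta_k)$,

$$
M^*\xi+A^T(\lambda-\lambda^*)_{\mathcal B}=O(\theta)+o(\|\xi\|),\qquad f_{\mathcal B}(x)=A\xi+O(\|\xi\|^2)=O(\theta).
$$

Let $\Pi$ project onto $\operatorname{Ker}A$. The map $\xi\mapsto(\Pi M^*\xi,A\xi)$ is injective on $V^\perp$, so $\|\xi\|=O(\theta)$. Then $A^T(\lambda-\lambda^*)_{\mathcal B}=O(\theta)$, which gives the bound on $E_k$. □

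At iteration $k$ write $d=\Delta x$, $\ell=\Delta\lambda_{\mathcal B}$ and $\nu=\|d\|+\mu\|\ell\|$. Let $d_\perp$ be the projection of $d$ onto $V^\perp$.

**Lemma 3.2.** *There is a diagonal matrix $D$ with diagonal entries $\asymp\mu^2$ such that*

$$
f_{\mathcal B}(x)+f_{\mathcal B}'(x)d=D\ell+O(\mu^2). \tag{3.1}
$$

*Moreover,*

$$
\|f_{\mathcal B}'(x)^T\ell\|+\|\Delta\lambda_{\mathcal N}\|=O(\theta+\nu),\qquad \|d\|=O(\|d_\perp\|+\theta), \tag{3.2}
$$

$$
\ell^Tf_{\mathcal B}(x)\ge c\nu^2-C\theta^2. \tag{3.3}
$$

*Proof.* See Appendix I. □

### 3.2. Acceptance of the unit step

For an undamped method, convergence of the iterates forces $\Delta z\to0$, and this is the basis of [3]. With a line search we know only that $\chi_k\Delta z\to0$, so damping has to be excluded.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let the sequence generated by Algorithm 2.1 converge to a point satisfying (SC). Then $\chi_k=1$ for all large $k$, and $\theta_{k+1}=o(\theta_k)$.*

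*Proof.* Let $0<\chi\le\min\{1,\chi_k/\delta\}$, so that $\chi\Delta z\to0$. Near $w^*$ the map $H_0$ is quadratic, and its Taylor remainder along this step is $O(\chi^2\|d\|\|\Delta w\|)=o(\chi\nu)$. The remainder of $G-H_0$ is $O(\chi\mu^2(1+\|\Delta w\|))=O(\chi\mu(\theta+\nu))$. Since $(\bar\mu\beta,v)=o(\theta)$,

$$
H(z+\chi\Delta z)=(1-\chi)H(z)+o(\chi(\theta+\nu)). \tag{3.4}
$$

*Unit steps.* If $\chi_k=1$, then $\ell=o(1)$ and $d_\perp=\xi^{k+1}-\xi^k=O(\theta_k)$. By (3.2), $\nu=O(\theta_k)$, and (3.4) gives $\theta_{k+1}=o(\theta_k)$.

*Damped steps.* If $\chi_k<1$, then $\chi_k/\delta$ violates (2.3), and (3.4) gives $(1-\bar\sigma)\theta\le o(\theta+\nu)$. Along such steps, therefore,

$$
\theta=o(\nu),\qquad \ell^Tf_{\mathcal B}(x^k)\ge c\nu^2,\qquad \chi_k\le\delta. \tag{3.5}
$$

Also, by (3.1),

$$
f_{\mathcal B}(x^{k+1})=(1-\chi_k)f_{\mathcal B}(x^k)+\chi_kD\ell+O(\chi_k\mu^2+\chi_k^2\|d\|^2). \tag{3.6}
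$$

*For large $k$, a damped step is not followed by a unit step.* Suppose that $\chi_k<1=\chi_{k+1}$. As $\chi_k\ell=o(1)$, (3.5) and (3.6) give $\ell^Tf_{\mathcal B}(x^{k+1})\ge c\nu^2$. On the other hand, (3.1) at iteration $k+1$ gives

$$
f_{\mathcal B}(x^{k+1})=-f_{\mathcal B}'(x^{k+1})\Delta x^{k+1}+O(\mu_k^2),
$$

where $\Delta x^{k+1}=O(\theta_k)$. By (3.2), $f_{\mathcal B}'(x^{k+1})^T\ell=f_{\mathcal B}'(x^k)^T\ell+O(\chi_k\|\ell\|\|d\|)=O(\nu)$. Hence $\nu^2=O(\nu\theta_k)$, contrary to (3.5).

*The steps are not eventually all damped.* Suppose that they are. By (3.5), (3.6) and Lemma 3.1,

$$
E_{k+1}=(1-\chi_k)E_k+\chi_k(1-\chi_k)\ell^Tf_{\mathcal B}(x^k)+o(\chi_k\nu^2)\ge E_k+c\chi_k\nu^2 .
$$

By (3.4) and (3.5), $\theta_k^2-\theta_{k+1}^2=o(\chi_k\nu^2)=o(E_{k+1}-E_k)$. Summing from $k$ to infinity gives $\theta_k^2=o(|E_k|)=o(\theta_k^2)$, which is impossible.

Thus all steps are eventually unit steps. □

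## 4. Examples without the constant range condition

From now on we fix the functions $g_i$ and all parameters except $\bar\mu$, with $\tau\sqrt{n+m}<1$. Both examples of this section have the min-max form

$$
\min\ t\quad\text{s.t.}\quad \tfrac12y^TP_iy-t\le0\quad(i=1,\dots,m),\qquad x=(y,t)\in\mathbb R^3\times\mathbb R, \tag{4.1}
$$

with positive definite $P_i$. The zeros of $H_0$ are the points with $x=0$ and $\lambda$ in the unit simplex. Thus Assumption 2.1 holds, and every zero with $\lambda>0$ satisfies (SC) and (SO).

### 4.1. Reduction to a model iteration

Put $P(\lambda)=\sum_i\lambda_iP_i$. For $\lambda>0$, Newton's method for $H_0$ reads

$$
P(\lambda)y^++P(\lambda^+-\lambda)y=0,\qquad \mathbf 1^T\lambda^+=1,\qquad y^TP_i(y^+-\tfrac12y)=t^+\quad\text{for all }i. \tag{4.2}
$$

This is a homogeneous Newton–Lagrange iteration of the kind studied in [9]. Call $(y,\lambda)$ *regular* if $\lambda>0$ and the vectors $P_iy$ are affinely independent. The matrix of (4.2) is nonsingular at regular pairs, so (4.2) defines a smooth map $T(y,\lambda)=(y^+,\lambda^+)$ there. For $m\geq2$ the matrix is singular at $y=0$, which is how (CR) fails.

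By the *full step* from $z$ we mean $z'=(\gamma\bar\mu\theta(z)^{1+t_1},\,w+\Delta w)$, where $\Delta w$ solves (2.4)–(2.5). We decompose $\lambda=\hat\lambda+\iota\mathbf 1$ with $\mathbf 1^T\hat\lambda=1$.

**Lemma 4.1.** *Let $0<\rho\le1$ and $|t|\le1$, and let $(y/\rho,\hat\lambda)$ lie in a fixed compact set of regular pairs. If $b=\mu^2/\rho^2+|\iota|$ is small and $(y^+,\lambda^+)=T(y,\hat\lambda)$, then*

$$
y'=y^++O(b\rho),\qquad \hat\lambda'=\lambda^++O(b),\qquad |t'|+|\iota'|=O(\rho^2),
$$

$$
\theta(z)=\|P(\hat\lambda)y\|+O(\mu+|\iota|+|t|+\rho^2).
$$

*Proof.* Regard (2.4)–(2.5) as a system for $w'$. Its matrix and right-hand side differ by $O(\mu^2)$ from those of (4.2). Divide the first block of equations by $\rho$ and the last by $\rho^2$, and use the unknowns $(y'/\rho,t'/\rho^2,\lambda')$. The result is an $O(b)$ perturbation of (4.2) at $(y/\rho,\hat\lambda)$. This gives the bounds on $y'$, $\hat\lambda'$ and $t'$. The middle equation gives $\iota'=O(\mu^2)=O(\rho^2)$. The last claim follows from $G=H_0+O(\mu^2)$. □

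**Remark 4.1.** Consider a sequence of full steps with $\mu_0=\bar\mu$, with $w^k$ in a fixed compact subset of $\{\lambda>0\}$, and with $\theta_0\le1$ and $\theta_{k+1}\le(1-\sigma)\theta_k$. Then $\bar\mu\beta(z^k)\le\mu_k\le\bar\mu$. By Lemma 2.1 and (2.3), it is a run of Algorithm 2.1 when $\bar\mu$ is small.

The next lemma, a form of the classical Lyapunov–Perron argument, turns orbits of a model into exact runs.

**Lemma 4.2.** *Let $F$ be a $C^1$ map near the origin of a Euclidean space into the same space, with $F(0)=0$, and let $0<\varrho<1$. For every small $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. If the maps $\psi_k(\zeta_0,\dots,\zeta_k)$ are continuous for $\|\zeta_i\|\le\varepsilon$ and satisfy $\|\psi_k\|\le\varepsilon'\varrho^k$, then*

$$
\zeta_{k+1}=F(\zeta_k)+\psi_k(\zeta_0,\dots,\zeta_k),\qquad k\ge0,
$$

*has a solution with $\|\zeta_k\|\le\varepsilon$ and $\zeta_k\to0$.*

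*Proof.* See Appendix II. □

### 4.2. Cycling multipliers

**Theorem 4.1.** *For every $q\in(0,1-\sigma)$ there is a problem (4.1) with $m=3$ such that, for every sufficiently small $\bar\mu$, some run of Algorithm 2.1 has the following properties.*

(i) *It has exactly three accumulation points, and each satisfies (SC) and (SO).*

(ii) *All its steps are unit steps, and $\theta_{k+1}/\theta_k\to q$.*

*Proof.* Let $U$ be the cyclic shift $U\mathbf e_i=\mathbf e_{i+1}$ of $\mathbb R^3$. With $c_q=(1-q)(1+2q)$, put

$$
K=\begin{pmatrix}c_q+4q^2(1+q)&2q(1+q)&q(1+q)\\ 2q(1+q)&1+q&q\\ q(1+q)&q&c_q+2q^2(1+q)\end{pmatrix}.
$$

The Schur complement of the middle entry has diagonal entries at least $c_q$ and off-diagonal entry $q(1-q)<c_q$. So $K$ is positive definite.

Let $K_i=U^{i-1}KU^{1-i}$, and let $\bar K$ be the mean of $K_1,K_2,K_3$. For small $\alpha>0$ the matrices $P_i=K_i+\alpha(K_i-\bar K)$ are positive definite. The multiplier $\lambda^\circ=(\mathbf e_1+\frac\alpha3\mathbf 1)/(1+\alpha)$ is positive, and $P(U^{i-1}\lambda^\circ)=K_i$. We compute

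$$
\begin{aligned}
K_1\mathbf e_1&=\big(c_q+4q^2(1+q),\ 2q(1+q),\ q(1+q)\big),\\
K_2\mathbf e_1&=\big(c_q+2q^2(1+q),\ q(1+q),\ q\big),\\
K_3\mathbf e_1&=\big(1+q,\ q,\ 2q(1+q)\big).
\end{aligned}
$$

The last two coordinates of the consecutive differences are $(q(1+q),q^2)$ and $(q^2,-q(1+2q))$, which are linearly independent. So $(\mathbf e_1,\lambda^\circ)$ is regular. Furthermore,

$$
(K_1-K_2)\mathbf e_1=qK_1\mathbf e_2,\qquad \mathbf e_1^TK_i(q\mathbf e_2-\tfrac12\mathbf e_1)=-\tfrac12c_q\quad(i=1,2,3).
$$

By (4.2), $T(\mathbf e_1,\lambda^\circ)=(qU\mathbf e_1,U\lambda^\circ)$. The map $T$ commutes with scaling of $y$ and with $(y,\lambda)\mapsto(Uy,U\lambda)$.

Put $\rho_k=\rho_0q^k$. At time $k$ use the coordinates

$$
\zeta=(\rho_k^{-1}U^{-k}y-\mathbf e_1,\ U^{-k}\hat\lambda-\lambda^\circ)\in\mathbb R^3\times\mathbf 1^\perp .
$$

In these coordinates $T$ becomes a map $F$, independent of $k$, with $F(0)=0$.

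Take $\rho_0$ small and $\bar\mu\le\rho_0^2$. Given any small vectors $\zeta_0,\zeta_1,\dots$, define $z^k$ as follows. The pair $(y^k,\hat\lambda^k)$ has coordinates $\zeta_k$. The remaining components $(\mu,t,\iota)$ equal $(\bar\mu,0,0)$ for $k=0$, and afterwards are copied from the full step at $z^{k-1}$. Lemma 4.1 gives, by induction,

$$
\mu_k=O(\rho_k^{1+t_1}),\qquad |t^k|+|\iota_k|=O(\rho_k^2),\qquad \theta_k/\rho_k=\|K\mathbf e_1\|+O(\|\zeta_k\|+\rho_k^{t_1}). \tag{4.3}
$$

So the full step at $z^k$ has coordinates $F(\zeta_k)+\psi_k$, where $\psi_k=O(\rho_0^{2t_1}q^{2t_1k})$ depends continuously on $\zeta_0,\dots,\zeta_k$.

Choose $\varepsilon$, and then $\rho_0$, small. Lemma 4.2 gives a sequence $\zeta_k\to0$ for which each $z^{k+1}$ is exactly the full step from $z^k$. By (4.3), the ratios $\theta_{k+1}/\theta_k$ stay below $1-\sigma$ and tend to $q$. Remark 4.1 shows that the sequence is a run. Its accumulation points have $\mu=0$, $x=0$ and $\lambda=U^j\lambda^\circ$, $j=0,1,2$. □

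### 4.3. A convergent run of order one

**Theorem 4.2.** *In (4.1) let $m=2$ and $P_{1,2}=I\pm\frac12Q$, where $Q=\operatorname{diag}(1,-1,\frac12)$. For every sufficiently small $\bar\mu$, some run of Algorithm 2.1 converges to a point satisfying (SC) and (SO) and has $\theta_{k+1}/\theta_k\asymp4^{-k}$. In particular, $\theta_k=2^{-k^2+O(k)}$, and both its Q-order and its R-order equal one.*

*Proof.* The full step commutes with sign changes of the $y_i$, so we may ignore these signs. Use the coordinates $\rho=|y_1|$ and $\alpha=(\alpha_2,\alpha_3,l)$, where

$$
y_2^2=(1+\alpha_2)\rho^2,\qquad y_3^2=\alpha_3\rho^2,\qquad \hat\lambda=(\tfrac12+l,\tfrac12-l).
$$

Then $P(\hat\lambda)=I+lQ$, and (4.2) gives

$$
y^+=-(l^+-l)(I+lQ)^{-1}Qy,\qquad l^+-l=-\frac{y^TQy}{2y^TQ^2(I+lQ)^{-1}y}.
$$

Hence, when $l^+\neq l$, we have $\alpha^+=\Lambda\alpha+O(\|\alpha\|^2)$ with

$$
\Lambda\alpha=\big(\alpha_2+4l,\ \tfrac14\alpha_3,\ l+\tfrac14\alpha_2-\tfrac18\alpha_3\big).
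$$

The vector $\alpha^\circ=(16,14,-3)$ satisfies $\Lambda\alpha^\circ=\frac14\alpha^\circ$.

Let $\epsilon_k=4^{-k}\epsilon_0$ with $\epsilon_0$ small. Given small vectors $\zeta_k$, let $z^k$ have $\alpha=\epsilon_k(\alpha^\circ+\zeta_k)$. Its remaining components $(\rho,\mu,t,\iota)$ equal $(\epsilon_0^2,\bar\mu,0,0)$ for $k=0$, and afterwards are copied from the full step at $z^{k-1}$. We claim that, for small $\bar\mu$,

$$
\rho_k\le\epsilon_k^2,\qquad \mu_k\le\epsilon_k^2\rho_k,\qquad |t^k|+|\iota_k|\le C\epsilon_k\rho_k. \tag{4.4}
$$

Assume this up to index $k$. Lemma 4.1 applies with $b=O(\epsilon_k^3)$, and $l^+-l=\epsilon_k(\frac94+O(\|\zeta_k\|+\epsilon_k))$. Therefore

$$
2\epsilon_k\le\rho_{k+1}/\rho_k\le3\epsilon_k,\qquad \theta_k=(\sqrt2+O(\epsilon_k))\rho_k. \tag{4.5}
$$

The first and third inequalities of (4.4) at $k+1$ follow from (4.5) and Lemma 4.1. For the second,

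$$
\mu_{k+1}/(\epsilon_{k+1}^2\rho_{k+1})\le C\bar\mu\rho_k^{t_1}\epsilon_k^{-3}.
$$

Since (4.5) gives $\rho_k\le2^{-k(k-1)}$, the right-hand side is at most one for every $k$ once $\bar\mu$ is small. This proves (4.4).

The full step at $z^k$ has $\alpha'=\alpha^++O(b/\epsilon_k)$. Its $\zeta$-coordinates are thus $4\Lambda\zeta_k+O(\epsilon_k)$, and they depend continuously on $\zeta_0,\dots,\zeta_k$. For small $\epsilon_0$, Lemma 4.2 gives a sequence of full steps, which is a run by (4.5) and Remark 4.1. It converges to the point with $x=0$ and $\lambda=(\frac12,\frac12)$, and (4.5) gives the rate. □

## 5. Sublinear convergence without strict complementarity

Fix $r\ge5$, let $n=m=r+1$, and consider

$$
\begin{aligned}
\min\quad&\tfrac12x_0^2+\tfrac12x_1^2\\
\text{s.t.}\quad&-x_0\le0,\qquad x_{j+1}^2-x_j\le0\ \ (1\le j<r),\qquad -x_r\le0 .
\end{aligned} \tag{5.1}
$$

Such chains of squares are familiar from the theory of error bounds [15]. The point $\frac12\mathbf 1$ is strictly feasible, the constraint gradients are linearly independent everywhere, and $H_0^{-1}(0)=\{0\}$. The variable $x_0$ serves only to keep $v=0$.

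Number the constraints $0,\dots,r$ and write $G=(a,e)$. Then

$$
a_j=(1+g_1)x_j-p_j\ \ (j=0,1),\qquad a_j=(2p_{j-1}+g_1)x_j-p_j\ \ (j\ge2),
$$

$$
e_j=x_j-x_{j+1}^2-s_j+g_2\lambda_j+g_3\pi_j ,
$$

where the square is absent for $j=0,r$.

We shall trap the iterates in a region where $x_r$ is far larger than the residual. There, the curvature of the constraints makes long steps violate (2.3). The region is invariant because the linearization error in $a_r$ is positive whenever $a_r$ is relatively small.

### 5.1. An invariant region

Let $\mathcal R_\varepsilon$ be the set of $z$ with $0<\mu\le\varepsilon$ and

$$
0<x_j\le\varepsilon,\quad |e_j|\le\varepsilon x_j\ \ (j\le r),\qquad |a_j|\le\varepsilon p_j\ \ (j<r),\qquad a_r\ge0 .
$$

Put $W=2p_{r-1}x_r^2$, $Y=W/x_r$ and $Z=a_r/Y$. In this subsection $\varepsilon$ and $\bar\mu$ are small, and the constants do not depend on them.

Write $\Delta\mu_k=-\omega_k\mu_k$, so that $1-\gamma\le\omega_0<1$. If $\theta_0\le1$, then (2.3) gives

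$$
1-\omega_{k+1}\le(1-\omega_k)\frac{1-\bar\sigma\chi_k}{1-\omega_k\chi_k}\le\max\{1-\omega_k,\,1-\bar\sigma\},
$$

because the middle expression is monotone in $\chi_k\in[0,1]$. Hence

$$
\omega_k\ge\underline\omega:=\min\{1-\gamma,\ \tfrac12\sigma(1-\tau\sqrt{n+m})\}. \tag{5.2}
$$

The next two lemmas are proved in Appendices III and IV.

**Lemma 5.1.** *On $\mathcal R_\varepsilon$ we have $v=0$, $0\le Z\le1$, $c\mu^2\le W\le C\theta$, and*

$$
x_0\asymp p_0\asymp\mu,\qquad x_j\asymp W^{2^{-j}}\ \ (1\le j\le r),\qquad p_j\asymp W^{1-2^{-j}}\ \ (1\le j<r).
$$

**Lemma 5.2.** *Let $z\in\mathcal R_\varepsilon$, $G+G'\Delta z=0$ and $\Delta\mu=-\omega\mu$ with $\underline\omega\le\omega<1$. For $0<\chi\le1$ put $z^+=z+\chi\Delta z$ and $(\hat a,\hat e)=G(z^+)-(1-\chi)G(z)$. Then*

$$
|\Delta x_{r-1}|+|\Delta x_r|\ge cx_{r-1},\qquad \hat e_j\le-\chi^2(\Delta x_{j+1})^2+C\chi\mu^2\quad(1\le j<r). \tag{5.3}
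$$

*If $\chi\le\varepsilon$, then $x_j^+/x_j$ and $p_j^+/p_j$ equal $1+O(\chi)$, and*

$$
|\hat e_j|\le C(\chi^2+\chi\mu^2)x_j\ \ (j\le r),\qquad |\hat a_j|\le C\chi^2p_j\ \ (j<r), \tag{5.4}
$$

$$
\chi^2(cY-Ca_r)\le\hat a_r\le C\chi^2Y. \tag{5.5}
$$

**Lemma 5.3.** *There are $0<\varepsilon'<\varepsilon$ such that the following holds for all small $\bar\mu$. If*

$$
z^0\in\mathcal R_{\varepsilon'},\qquad Z(z^0)\ge\tfrac14,\qquad \theta_0\le2\bar\mu, \tag{5.6}
$$

*then $z^k\in\mathcal R_\varepsilon$ for all $k$, and $\sum_k\chi_k^2\le C\bar\mu^{1/4}$.*

*Proof.* Suppose that $z^0,\dots,z^k\in\mathcal R_\varepsilon$.

*The steps are short.* Put

$$
J_i=e_{r-2}(z^i)+e_{r-1}(z^i),\qquad S_i=(x_{r-1}^{i+1}-x_{r-1}^i)^2+(x_r^{i+1}-x_r^i)^2 .
$$

For $i\le k$, (5.3) gives

$$
c\chi_i^2(x_{r-1}^i)^2\le S_i\le(1-\chi_i)J_i-J_{i+1}+C\chi_i\mu_i^2. \tag{5.7}
$$

We have $|J_i|\le2\theta_i$ and $\bar\sigma\chi_i\theta_i\le\theta_i-\theta_{i+1}$. So, for a large constant $C_1$,

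$$
S_i\le\Psi_i-\Psi_{i+1},\qquad \Psi_i:=J_i+C_1\theta_i\asymp\theta_i. \tag{5.8}
$$

Also $\mu_i\ge\gamma\bar\mu\theta_i^2\ge\frac12\gamma\theta_i^3$. As $r\ge5$, Lemma 5.1 yields $(x_{r-1}^i)^2\ge c\mu_i^{1/4}\ge c\Psi_i^{3/4}$. Hence

$$
\sum_{i\le k}\chi_i^2\le C\sum_{i\le k}\frac{\Psi_i-\Psi_{i+1}}{\Psi_i^{3/4}}\le C\Psi_0^{1/4}\le C\bar\mu^{1/4}. \tag{5.9}
$$

In particular, $\chi_i\le\varepsilon$ for small $\bar\mu$.

*The component $a_r$ stays positive.* For $-1\le i\le k$ let $\Pi_i=\prod_{j=i+1}^k(1-\chi_j)$, and write $Y_i=Y(z^i)$. Iterate the lower bound in (5.5). By (5.9), the products of the factors $1-\chi_j-C\chi_j^2$ are at least half the corresponding $\Pi_i$. Since $a_r(z^0)\ge Y_0/4$,

$$
0<c\Big(\Pi_{-1}Y_0+\sum_{i=0}^k\Pi_i\chi_i^2Y_i\Big)\le a_r(z^{k+1})\le CY_k . \tag{5.10}
$$

The last inequality uses $Z\le1$ and the upper bound in (5.5).

*The other components stay relatively small.* We have

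$$
G(z^{k+1})=\Pi_{-1}G(z^0)+\sum_{i=0}^k\Pi_i(\hat a^i,\hat e^i). \tag{5.11}
$$

By Lemma 5.1, $Y\asymp W^{1-2^{-r}}$. So each of $x_1,\dots,x_r,p_1,\dots,p_{r-1}$ is $\asymp Y^\vartheta$ for some fixed $\vartheta\in(0,1)$. Hölder's inequality, (5.9) and (5.10) give

$$
\Pi_{-1}Y_0^\vartheta\le CY_k^\vartheta,\qquad \sum_{i=0}^k\Pi_i\chi_i^2Y_i^\vartheta\le C\bar\mu^{(1-\vartheta)/4}Y_k^\vartheta .
$$

For $x_0$, $p_0$ and the terms $\chi\mu^2$ in (5.4), use $\mu_{i+1}\ge(1-\chi_i)\mu_i$ and $\sum_i\chi_i\mu_i\le\bar\mu/\underline\omega$. These give

$$
\Pi_{-1}\mu_0\le\mu_{k+1},\qquad \sum_{i=0}^k\Pi_i(\chi_i^2\mu_i+\chi_i\mu_i^2)\le C\bar\mu^{1/4}\mu_{k+1}. \tag{5.12}
$$

Note that $\mu_{k+1}\le Cx_j^k$ for every $j$. Now insert (5.4) into (5.11). At $z^{k+1}$, the ratios $|e_j|/x_j$ and, for $j<r$, $|a_j|/p_j$ are at most $C(\varepsilon'+\bar\mu^{c})$. This is below $\varepsilon$ if $\varepsilon'$ and then $\bar\mu$ are small.

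Finally, $0<x_j^{k+1}\le2x_j^k\le C\bar\mu^{2^{-r}}\le\varepsilon$. So $z^{k+1}\in\mathcal R_\varepsilon$. □

### 5.2. The rate of convergence

**Theorem 5.1.** *Let $r\ge5$ and $\eta=2^{r-1}/(1+t_1)$. For every sufficiently small $\bar\mu$ there is a nonempty open set of starting points $w^0$ from which Algorithm 2.1, applied to (5.1), satisfies $\chi_k\to0$ and, for all $k\ge1$,*

$$
c\,k^{-\eta/(\eta-4)}\le\theta_k\le Ck^{-1},\qquad c\,k^{-1/(\eta-2)}\le\|x^k\|\le Ck^{-2^{-r}}.
$$

*The constants depend on the run but not on $k$. The lower bounds hold for any step lengths $\chi_k\in(0,1]$ that satisfy (2.3).*

*Proof.* With $\mu=\bar\mu$, take

$$
x_0=\mu,\qquad x_1=\sqrt2\mu,\qquad x_{j+1}=\sqrt{x_j/2}\quad(1\le j<r).
$$

Take $\lambda_j=\mu^2/s_j-s_j$, where $s_0=x_0$, $s_r=x_r$ and $s_j=x_j/2$ otherwise. Every component of $\bar G$ vanishes at this point, except the one corresponding to $a_r$, which equals $\mu^2/x_r=Y/2$. As $\bar\mu\to0$, the ratios $|e_j|/x_j$ and $|a_j|/p_j$ ($j<r$) tend to zero, $Z\to\frac12$, and $\theta/\bar\mu\to1$. So (5.6) holds in a neighbourhood of this $w^0$.

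Consider a run satisfying (5.6). By Lemmas 5.1 and 5.3 and the bound $\mu_k\ge\gamma\bar\mu\theta_k^{1+t_1}$,

$$
\theta_k\le C(x_r^k)^\eta,\qquad (x_{r-1}^k)^2\ge c\,\theta_k^{4/\eta}. \tag{5.13}
$$

*Lower bound on the distance.* Put $\epsilon=x_r^k$. We may assume that $3\epsilon<x_r^0$. Let $i$ be the first index with $x_r^i\le3\epsilon$. Relative changes in $x_r$ are small, so $x_r^i\ge2\epsilon$. The Cauchy–Schwarz inequality, (5.8) and (5.13) give

$$
\epsilon^2\le(x_r^i-x_r^k)^2\le k\sum_{j\ge i}S_j\le Ck\theta_i\le Ck\epsilon^\eta .
$$

*Lower bound on the residual.* Multiply (5.7) by $\Pi_i$ and sum over $0\le i\le k$. The terms in $J_i$ telescope. By (5.12), (5.13) and $|J_0|\le4\mu_0$,

$$
c\,\theta_{k+1}^{4/\eta}\sum_{i=0}^k\Pi_i\chi_i^2\le\Pi_{-1}J_0-J_{k+1}+C\mu_{k+1}\le C\theta_{k+1}.
$$

Since $\sum_i\Pi_i\chi_i=1-\Pi_{-1}\ge\chi_0$ and $\Pi_i\le1$, we have $\sum_i\Pi_i\chi_i^2\ge\chi_0^2/(k+1)$. Thus $\theta_{k+1}^{1-4/\eta}\ge c/(k+1)$. Nothing so far has used the maximality of $\chi_k$.

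*Upper bounds.* By Lemma 5.3, $\chi_k\to0$. For $\chi\le\varepsilon$, (5.4) and (5.5) give

$$
\theta(z^k+\chi\Delta z^k)\le(1-\chi)\theta_k+C\chi^2+o(\chi\theta_k).
$$

The value $\chi_k/\delta$ was rejected, so $\chi_k\ge c\theta_k$ for large $k$. Hence $\theta_{k+1}\le\theta_k-c\theta_k^2$, and $\theta_k\le C/k$. Lemma 5.1 then gives $\|x^k\|\le C\theta_k^{2^{-r}}$. □

Since $\eta\ge2^{r-2}$ and $n=r+1$, this proves statement 4 of the introduction. The two exponents for the residual approach each other as $r$ grows.

**Remark 5.1.** The theorems of [7] allow every $\bar\mu$ and every starting point, so the examples above limit any extension of them. We do not prove that the same behaviour occurs for the choice $\bar\mu=1$, $w^0=0$ used in the experiments of [7], or that the runs of Section 4 persist under perturbation of $w^0$.

## Appendix

### Appendix I

*Proof of Lemma 3.2.* For $i\in\mathcal B$ we have $s_i\asymp N_{ii}\asymp\mu^2$. So (2.5) gives (3.1) with $D=(R^{-1}N)_{\mathcal{BB}}$.

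For $i\in\mathcal N$ we have $p_i\asymp L_{ii}\asymp\mu^2$ and $N_{ii}=1+O(\mu^2)$, and the right-hand side of (2.5) is $O(\theta)$. Hence

$$
\Delta\lambda_i=O(\|d\|+\theta),\qquad L_{ii}(p_i+\Delta\lambda_i)=b_i\nabla f_i(x)^Td+O(\mu^2\theta),\qquad b_i\asymp\mu^2 .
$$

Now (2.4) and (3.1) yield

$$
Md+f_{\mathcal B}'(x)^T\ell=O(\theta+\mu\nu),\qquad f_{\mathcal B}'(x)d=O(\theta+\mu\nu). \tag{A.1}
$$

This proves the first part of (3.2).

Multiply (2.4) by $d_V=d-d_\perp$. The terms coming from $f_0$ and $f_{\mathcal B}$ vanish, and we obtain

$$
d_V^T\tilde Md=O(\mu^2\theta\|d_V\|),\qquad \tilde M=g_1I+\sum_{i\in\mathcal N}\big(p_iP^i+b_i\nabla f_i(x)\nabla f_i(x)^T\big).
$$

No nonzero $\xi\in V$ has $P^i\xi=0$ and $\nabla f_i(x^*)^T\xi=0$ for all $i\in\mathcal N$, since $H_0^{-1}(0)$ would then contain a line. Thus $d_V^T\tilde Md_V\ge c\mu^2\|d_V\|^2$ near $z^*$. As $\|\tilde M\|=O(\mu^2)$, the second part of (3.2) follows.

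By (3.1) and (A.1),

$$
\ell^Tf_{\mathcal B}(x)=d^TMd+\ell^TD\ell+O(\theta\nu+\mu\nu^2). \tag{A.2}
$$

We have $M\succeq\frac12M^*$ and $f_{\mathcal B}'(x)d=Ad_\perp+o(\|d_\perp\|)$. The definition of $V$ therefore gives $\|d_\perp\|^2\le C(d^TMd+\|f_{\mathcal B}'(x)d\|^2)$. With (3.2) and (A.1), this implies $\nu^2\le C(d^TMd+\ell^TD\ell+\theta^2)$ for small $\mu$. Substituting into (A.2) proves (3.3). □

### Appendix II

*Proof of Lemma 4.2.* Let $B=F'(0)$. Increase $\varrho<1$, if necessary, so that no eigenvalue of $B$ has modulus $\varrho$. Let $Q_-$ and $Q_+$ be the spectral projections for the moduli below and above $\varrho$. The formula

$$
(\mathcal Tb)_k=\sum_{i<k}B^{k-1-i}Q_-b_i-\sum_{i\ge k}B^{k-1-i}Q_+b_i,
$$

with negative powers taken on the range of $Q_+$, solves $\zeta_{k+1}=B\zeta_k+b_k$. The operator $\mathcal T$ is bounded in the norm $\sup_k\varrho^{-k}\|b_k\|$.

The set of sequences with $\|\zeta_k\|\le\varepsilon\varrho^k$ is convex, and compact in the product topology. On it, the sequence $b_k=F(\zeta_k)-B\zeta_k+\psi_k$ has norm at most $o(\varepsilon)+\varepsilon'$. For small $\varepsilon$ and $\varepsilon'$, the map $\zeta\mapsto\mathcal Tb$ sends this set into itself. It is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point. □

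### Appendix III

*Proof of Lemma 5.1.* The conditions on $a$ give $p_j=(1+O(\varepsilon))x_j$ for $j=0,1$, and then, inductively, $p_j=O(\varepsilon x_j)$ for $j\ge2$. The $\Gamma$-term of $e_j$ is $O(\mu^2(p_j+s_j))$. With $q_j=s_j/x_j$, the conditions on $e$ therefore give

$$
q_0,\,q_r=1+O(\varepsilon),\qquad x_{j+1}^2/x_j=1-q_j+O(\varepsilon)\quad(1\le j<r). \tag{A.3}
$$

By (2.1), each of $x_0,p_0,s_0$ equals $(1+O(\varepsilon))\mu$. So $|\lambda_0|=O(\varepsilon\mu)\le\kappa\mu^{t_2}$, and $v=0$. Also $g_1x_j=O(p_js_jx_j)=O(\varepsilon^2p_j)$.

Let $W_j=p_jx_j$ for $1\le j<r$, and $W_r=W$. Multiplying $a_j$ by $x_j$ and $e_j$ by $p_j$, we find

$$
(1-Z)W=(1+O(\varepsilon))\mu^2,\qquad W_j=(1+O(\varepsilon))\big(\tfrac12W_{j+1}+\mu^2\big)\quad(1\le j<r). \tag{A.4}
$$

Hence $0\le Z<1$ and $c\mu^2\le W\le a_r+2\mu^2\le C\theta$. For $1\le j<r$ it also follows that $W_j\asymp W$ and $W_j\ge(\frac32-O(\varepsilon))\mu^2$. Thus

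$$
q_j=\mu^2/W_j\le\tfrac34,\qquad q_j\asymp1-Z\qquad(1\le j<r). \tag{A.5}
$$

By (A.3), $x_{j+1}^2\asymp x_j$. Since $x_1^2\asymp W_1\asymp W$, the remaining claims follow. □

### Appendix IV

*Proof of Lemma 5.2.* Write $\Delta x_j=-h_jx_j$, and let $-l_jp_j$ be the derivative of $p_j$ along $\Delta z$. By (2.1), the derivative of $s_j$ is $-(2\omega-l_j)s_j$.

*The direction.* Divide the Newton equations for $a_j$ ($j<r$), $a_r$ and $e_j$ by $p_j$, $Y$ and $x_j$, respectively. By Appendix III, the resulting coefficients and right-hand sides are within $O(\varepsilon)$ of those of

$$
\begin{gathered}
h_0=l_0=2\omega-l_0,\qquad l_1=h_1,\qquad l_j=l_{j-1}+h_j\quad(1<j<r),\\
h_j=2(1-q_j)h_{j+1}+q_j(2\omega-l_j)\quad(1\le j<r),\\
h_r=2\omega-l_r,\qquad l_{r-1}+h_r-(1-Z)l_r=Z .
\end{gathered} \tag{A.6}
$$

To solve (A.6), put $\nu_1=2h_1$ and $\nu_j=l_{j-1}+2h_j$ for $j\ge2$. Then $\nu_j=l_j+h_j$ for $1\le j<r$, and

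$$
\nu_j=(1-q_j)\nu_{j+1}+2\omega q_j,\qquad \nu_r=Z(1+h_r)+2\omega(1-Z),\qquad 2h_r=\nu_r-\sum_{j=1}^{r-1}2^{j-r}\nu_j . \tag{A.7}
$$

By the first relation, the sum equals $A_1\nu_r+2\omega A_2$, where $A_1,A_2\ge0$ depend only on the $q_j$ and $A_1+A_2=1-2^{1-r}$. Hence

$$
\big(1-\tfrac12Z(1-A_1)\big)\nu_r=Z(1-\omega A_2)+2\omega(1-Z).
$$

The coefficient on the left lies in $[\frac12,1]$, and $\nu_r$ determines the other unknowns of the chain. So (A.6) is nonsingular for all $q_j,Z\in[0,1]$, and its inverse is uniformly bounded by compactness. The true $(h,l)$ is therefore bounded and within $O(\varepsilon)$ of the solution of (A.6).

For that solution, $\nu_r\ge\min\{2^{1-r},2\underline\omega\}$. By (A.5) and the first relation in (A.7),

$$
|\nu_j-\nu_{j+1}|\le q_j|2\omega-\nu_r|\le C|\nu_{r-1}-\nu_r|=C|h_{r-1}-2h_r| .
$$

The last relation in (A.7) now gives $2h_r=2^{1-r}\nu_r+O(|h_{r-1}-2h_r|)$. Thus $|h_{r-1}|+|h_r|\ge c$, and this persists for the true direction. As $x_r\ge cx_{r-1}$, the first part of (5.3) follows.

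*The remainders.* Since $p_j-s_j$ is linear, $p_j$ and $s_j$ have the same Taylor remainder $\hat p_j$. It is nonnegative because $\phi$ is convex. Up to the remainder of $\Gamma$, which is $O(\chi\mu^2)$ by (2.2), we have $\hat e_j=-\chi^2(\Delta x_{j+1})^2-\hat p_j$. This proves the second part of (5.3).

Let $\chi\le\varepsilon$. Expanding $p_j^+s_j^+=(1-\chi\omega)^2\mu^2$ gives

$$
\hat p_j\big((1+O(\chi))(p_j+s_j)+\hat p_j\big)=\chi^2\mu^2(l_j-\omega)^2,
$$

and so

$$
\hat p_j=\chi^2\frac{p_js_j}{p_j+s_j}\big((l_j-\omega)^2+O(\chi)\big). \tag{A.8}
$$

The remainder of $g_1x_j$ is $O(\chi^2\mu^2x_j)=O(\chi^2\varepsilon^2p_j)$. The remainder of the $\Gamma$-term of $e_j$ is $O(\chi\mu^2x_j)$, because $p_j+s_j=O(x_j)$ along the step. With (A.8) and $p_r=O(Y)$, these bounds give the claims on relative changes, (5.4), and $|\hat a_r|\le C\chi^2Y$.

It remains to prove the lower bound in (5.5). For $Z\ge\frac12$ it follows from $|\hat a_r|\le C\chi^2Y$ by enlarging $C$. Let $Z\le\frac12$. For $j=r-1,r$, (A.3) and (A.5) give $s_j\asymp x_j$, and so $p_j=O(\varepsilon s_j)$. Then (A.8) yields

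$$
\frac{\hat a_r}{\chi^2Y}=(l_{r-1}-\omega)^2+l_{r-1}h_r-(1-Z)(l_r-\omega)^2+O(\varepsilon).
$$

At $Z=0$, whatever the $q_j$, the solution of (A.6) has $h_r=h:=2^{1-r}\omega$, $l_{r-1}=2\omega-2h$ and $l_r=2\omega-h$. The main term is then

$$
(\omega-2h)^2+(2\omega-2h)h-(\omega-h)^2=h^2 .
$$

The solution of (A.6) is Lipschitz in $Z$. Therefore $\hat a_r\ge\chi^2Y(h^2-CZ-C\varepsilon)$, which proves (5.5) for small $\varepsilon$. □
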